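# Near-Optimality of Limited-Memory Broyden Methods on Quadratics Beyond the Memory Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study limited-memory Broyden family methods with memory $m$ and exact line searches on strictly convex quadratics whose preconditioned Hessian has condition number at most $\kappa$. Among members with a fixed parameter $\phi\ge0$, only BFGS ($\phi=1$) keeps reproducing the conjugate gradient iterates after iteration $m+1$. We show that for $0<\phi<4$ the optimality inequality of conjugate gradients nevertheless holds, up to a term exponentially small in $m$, for a number of iterations proportional to $m^2/\log(\kappa m)$. For fixed accuracy, these methods therefore need only $O(\sqrt\kappa)$ iterations with memory of order $\kappa^{1/4}\sqrt{\log\kappa}$. The inequality fails for DFP ($\phi=0$) and for every $\phi\ge4$.

**Key words.** quasi-Newton, Broyden family, limited-memory, conjugate gradients, perturbed Lanczos recurrence

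## 1. Introduction.

With exact line searches on a strictly convex quadratic, the full-memory Broyden family methods generate the iterates of the preconditioned conjugate gradient method (CG). Their errors therefore satisfy
$$\|e_k\|_A\le\|P(H_0A)e_0\|_A\tag{1.1}$$
for every polynomial $P$ of degree at most $k$ with $P(0)=1$. This inequality yields both finite termination and the $O(\sqrt\kappa)$ iteration count.

Nocedal [12] showed that limited-memory BFGS retains termination. Gibson, O'Leary, and Nazareth [8, Theorem 2.2 and Corollary 2.3] characterized the updates of a general form that reproduce CG, and concluded that BFGS is the only Broyden family member to do so with limited memory. Forsgren and Odland [7] gave a necessary and sufficient condition for arbitrary quasi-Newton matrices, and Ek and Forsgren [6] constructed further limited-memory matrices satisfying it. Bourhis et al. [1] recently refined the equivalence for the full-memory family and for limited-memory BFGS. These results concern exact agreement with CG. For a limited-memory member other than BFGS they give (1.1) only for $k\le m+1$, and we know of no published bound comparable to (1.1) beyond that point.

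We extend the conclusion of [8] to methods that violate its condition. Suppose the Broyden parameters satisfy $|1-\sqrt{\phi_j}|\le\rho<1$, and the spectrum of $H_0A$ lies in $[\mu,L]$ with $\kappa=L/\mu\ge2$. Our main result, Theorem 4.2, is that
$$\|e_k\|_A\le\|P(H_0A)e_0\|_A+\rho^{m/3}\,\|P\|_\infty\,\|e_0\|_A
\qquad\text{for } k\le \frac{c\,m^2}{\log(\kappa m)},\tag{1.2}$$
where $\|P\|_\infty=\max_{[\mu,L]}|P|$ and $c>0$ depends only on $\rho$. The memory thus needs to be only about the square root of the number of iterations.

In §2 we compute the first departure from CG exactly. In §3, the core of the paper, we show that this departure grows by at most a polynomial factor every $m$ iterations. In §4 we deduce (1.2) and show that the parameter range cannot be enlarged within $\phi\ge0$. The deduction uses ideas from the rounding error analysis of the Lanczos process, due to Paige [13], Greenbaum [9], Druskin and Knizhnerman [5], and Knizhnerman [10]; see also [3, 4].

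**Notation.** We minimize $f(x)=\frac12(x-x^*)^TA(x-x^*)$, with $A$ symmetric positive definite, in exact arithmetic. We write
$$e_k=x_k-x^*,\quad g_k=Ae_k,\quad s_k=x_{k+1}-x_k,\quad y_k=As_k,\quad F_k=\|e_k\|_A^2=e_k^TAe_k.$$
After termination the iterates stay at $x^*$. The set $\mathcal P_k$ consists of the real polynomials of degree at most $k$ with $P(0)=1$, and $\mathcal T_k$ is the Chebyshev polynomial. Coordinate vectors are $\iota_0,\iota_1,\dots$, and unmarked norms are Euclidean.

## 2. Limited-Memory Variations of the Broyden Family.

Attach to each pair $(s_j,y_j)$ a parameter $\phi_j\ge0$, and put
$$\theta_j=1-\phi_j,\qquad D_j(H)=H-\theta_j\frac{Hy_jy_j^TH}{y_j^THy_j},\qquad W_j=I-\frac{y_js_j^T}{s_j^Ty_j}.$$
The Broyden update with this pair is
$$H\longmapsto W_j^TD_j(H)W_j+\frac{s_js_j^T}{s_j^Ty_j}.\tag{2.1}$$
It equals $\phi_j$ times the BFGS update plus $1-\phi_j$ times the DFP update. It preserves positive definiteness, and the new matrix maps $y_j$ to $s_j$. (For $0<\phi_j<1$, $D_j$ is the space dilation of Shor's r-algorithm; see [2].)

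Fix $m\ge1$ and a symmetric positive definite $H_0$. At iteration $k$, let $t=\max\{0,k-m\}$. The matrix $H_k$ is obtained by applying (2.1) for $j=t,\dots,k-1$ to $\gamma_kH_0$, where $\gamma_k>0$ is an arbitrary scaling and $\gamma_0=1$. The step $s_k$ is found by exact line search along $-H_kg_k$.

A linear change of variables lets us assume in the proofs that the starting matrices are positive multiples of $I$ and that the spectrum of $A$ lies in $[1/\kappa,1]$, with $\kappa\ge2$. For iteration $k$ define
$$R_t=I,\qquad R_{j+1}=D_j(R_j)\quad(t\le j<k).$$

**Lemma 2.1.** *If $g_k\ne0$, then $s_k^Ty_j=0$ for $t\le j<k$, $\;g_{k+1}^Ts_j=0$ for $t\le j\le k$, and $R_kg_k\in\operatorname{span}\{s_t,\dots,s_k\}$.*

*Proof.* By induction on $k$, the steps $s_t,\dots,s_{k-1}$ are mutually conjugate and orthogonal to $g_k$. Let $H^{(t)}=\gamma I,\dots,H^{(k)}=H_k$ be the intermediate matrices, and let $S_j=\operatorname{span}\{s_t,\dots,s_{j-1}\}$. We claim that
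$$H^{(j)}y_i=s_i\quad(t\le i<j),\qquad H^{(j)}x-\gamma R_jx\in S_j\quad(x\perp S_j).$$
Assume this for $j$. Conjugacy shows that (2.1) preserves the old secant equations, and it adds the new one. Since $y_j\perp S_j$, we have $y_j^TH^{(j)}x=\gamma y_j^TR_jx$ for $x\perp S_j$. In particular $y_j^TR_jy_j>0$.

If $x\perp S_{j+1}$, then $W_jx=x$ and $D_j(H^{(j)})x-\gamma R_{j+1}x\in S_j$. Multiplication by $W_j^T$ only adds a multiple of $s_j$, so the claim holds for $j+1$.

Taking $j=k$ and $x=g_k$ gives the last assertion. For $t\le j<k$ we get $y_j^TH_kg_k=s_j^Tg_k=0$, and then $g_{k+1}^Ts_j=g_k^Ts_j+s_k^Ty_j=0$. The line search gives $g_{k+1}^Ts_k=0$. ∎

### 2.1. Measuring the Departure from CG.

For any exact line search iteration with nonzero steps, define
$$a_j=\|g_j\|^2,\qquad \Delta_j=s_j^TAs_j=F_j-F_{j+1},\qquad v_j=g_j/\sqrt{a_j},$$
$$w_j=-s_j/\Delta_j,\qquad u_j=\sqrt{a_j}\,(w_j-w_{j-1}),\qquad z_j=u_j-v_j,$$
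with $w_{-1}=0$. Note that $w_j^Tg_j=1$ and $w_j^TAw_j=1/\Delta_j$.

We call $z_j$ the *defect*. The equations $z_j=0$ read $w_j=w_{j-1}+g_j/a_j$, which is the CG recurrence for the directions $-a_jw_j$. Thus $x_0,\dots,x_{k+1}$ are the CG iterates if and only if $z_0=\dots=z_k=0$.

From $Aw_j=(g_j-g_{j+1})/\Delta_j$ we obtain
$$Av_j=\alpha_jv_j-\beta_jv_{j+1}-\beta_{j-1}v_{j-1}-Az_j,\tag{2.2}$$
where
$$\alpha_j=\frac{a_j}{\Delta_j}+\frac{a_j}{\Delta_{j-1}},\qquad \beta_j=\frac{\sqrt{a_ja_{j+1}}}{\Delta_j}.$$
Here $1/\Delta_{-1}=\beta_{-1}=0$, and $v_{j+1}=0$ if $g_{j+1}=0$. When consecutive steps are conjugate, $\alpha_j=u_j^TAu_j$. The bounds on the spectrum then give
$$\alpha_j\le\|u_j\|^2,\qquad a_j\|w_j\|^2+a_j\|w_{j-1}\|^2\le\kappa\|u_j\|^2.\tag{2.3}$$

For the limited-memory method, Lemma 2.1 says that $w_j^Tg_i=1$ for $j-m\le i\le j$, and $w_j^Tg_i=0$ for $j<i\le j+m+1$. Hence
$$u_j^Tv_j=1,\qquad u_j^Tv_i=0\quad(0<|i-j|\le m).\tag{2.4}$$
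Define
$$Q_kx=x-\sum_{l=t}^k(v_l^Tx)\,u_l .$$
Then $Q_ku_l=0$ for $t\le l\le k$, and $Q_kw_{t-1}=w_{t-1}$. So $Q_kw_j=w_{t-1}$ for $t-1\le j\le k$, and it follows that
$$Q_kx=\begin{cases}(g_t^Tx)\,w_{t-1},&x\in\operatorname{span}\{w_t,\dots,w_k\},\\ (g_{t-1}^Tx)\,w_{t-1},&x\in\operatorname{span}\{w_{t-1},\dots,w_{k-1}\},\ t\ge1.\end{cases}\tag{2.5}$$
The definition of $Q_k$ also gives
$$z_k=-Q_kv_k-\sum_{l=t}^{k-1}(v_l^Tv_k)\,u_l.\tag{2.6}$$

### 2.2. A Recurrence for the Search Direction.

Within iteration $k$, put
$$b_j=v_j^TR_jv_j,\qquad p_j=\frac{R_jv_j}{\sqrt{b_j}},\qquad b_j'=v_{j+1}^TR_jv_{j+1},\qquad r_j=\frac{R_jv_{j+1}}{\sqrt{b_j'}},$$
$$q_j=\frac{R_jy_j}{\sqrt{y_j^TR_jy_j}},\qquad \omega_j=\frac{v_{j+1}^Tp_j}{\sqrt{b_j'}},\qquad \xi_j=\frac{a_jb_j}{a_{j+1}b_j'}.$$
These are well defined when the parameters are positive, since each $R_j$ is then positive definite. We have $b_t=1$, $p_t=v_t$, and
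$$R_j=I-\sum_{i=t}^{j-1}\theta_iq_iq_i^T,\qquad p_j\in\operatorname{span}\{v_t,\dots,v_j\},\qquad q_j\in\operatorname{span}\{v_t,\dots,v_{j+1}\}.\tag{2.7}$$

Let $\sigma=\sqrt{\xi_j/(1+\xi_j)}$ and $\tau=1/\sqrt{1+\xi_j}$. Substituting $y_j=\sqrt{a_{j+1}}v_{j+1}-\sqrt{a_j}v_j$ gives
$$\begin{gathered}
q_j=\frac{\tau r_j-\sigma p_j}{\sqrt{1-2\sigma\tau\omega_j}},\qquad
\frac{b_{j+1}}{b_j'}=1-\theta_j\frac{(\tau-\sigma\omega_j)^2}{1-2\sigma\tau\omega_j},\\
p_{j+1}=\sqrt{\frac{b_j'}{b_{j+1}}}\left(r_j-\theta_j\frac{(\tau-\sigma\omega_j)(\tau r_j-\sigma p_j)}{1-2\sigma\tau\omega_j}\right).
\end{gathered}\tag{2.8}$$
When $\omega_j=0$, this becomes
$$b_{j+1}=b_j'B_j(\xi_j),\qquad p_{j+1}=\Lambda_j(\xi_j)\,p_j+\sqrt{B_j(\xi_j)}\,r_j,\tag{2.9}$$
where
$$B_j(\xi)=\frac{\xi+\phi_j}{\xi+1},\qquad \Lambda_j(\xi)=\theta_j\sqrt{\frac{\xi}{(\xi+1)(\xi+\phi_j)}}.$$
With full memory, the scalar recurrence in (2.9) is that of [1, Theorem 3.1]. Since $(\xi+1)(\xi+\phi_j)\ge(1+\sqrt{\phi_j})^2\xi$, for all $\xi>0$ we have
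$$|\Lambda_j|,\quad\left|\frac{d\Lambda_j}{d\log\xi}\right|,\quad\left|\frac{d\log B_j}{d\log\xi}\right|\ \le\ |1-\sqrt{\phi_j}|.\tag{2.10}$$
Indeed, the first derivative is at most $|\Lambda_j|/2$ in modulus, and the second equals $\theta_j\xi/((\xi+1)(\xi+\phi_j))$.

**Proposition 2.2.** *Let all $\phi_j\ge0$. If $g_k\neq0$ and $z_0=\dots=z_{k-1}=0$, then*
$$z_k=-\sqrt{\frac{a_t}{b_k}}\ \prod_{j=t}^{k-1}\Lambda_j(\xi_j)\ w_{t-1}.\tag{2.11}$$
*Consequently $x_0,\dots,x_{m+1}$ are always the CG iterates. If CG takes $r$ steps, the method reproduces all of them if and only if one of $\phi_{k-m},\dots,\phi_{k-1}$ equals $1$ for each $k$ with $m<k<r$.*

*Proof.* By (2.4), the vectors $v_t,\dots,v_k$ are orthonormal. By (2.7), $b_j'=1$, $r_j=v_{j+1}$, and $\omega_j=0$. So (2.9) applies, and it keeps $b_j$ positive even if some parameters vanish.

The coefficient of $v_k$ in $p_k$ is $\sqrt{b_k}$, and that of $v_t$ is $\prod_j\Lambda_j(\xi_j)$. Also $Q_kv_l=0$ for $t\le l<k$, and $Q_kv_k=-z_k$. Hence $Q_kp_k=-\sqrt{b_k}z_k$. On the other hand, $Q_kp_k=(g_t^Tp_k)w_{t-1}$ by Lemma 2.1 and (2.5). This proves (2.11), whose right side vanishes exactly when $t=0$ or some $\theta_j$ in the product is zero. ∎

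## 3. Growth of the Defect.

In this section $|1-\sqrt{\phi_j}|\le\rho$ for all $j$, where $0<\rho<1$. Thus $|\theta_j|\le3$ and $(1-\rho)^2\le B_j\le4$. Constants in $O(\cdot)$ depend only on $\rho$.

By (2.10) and (2.11), the first defect carries a factor $\rho^m$. It then disturbs the orthogonality of later gradients, which creates new defects. An estimate that lost a constant factor at each iteration would be useless after $O(m)$ iterations. We show that the first-order feedback is delayed by about $m$ iterations.

To compare different iterations we use a single reference sequence. Let $\bar b_0=1$, $\bar p_0=v_0$, and
$$\bar\xi_j=\frac{a_j\bar b_j}{a_{j+1}},\qquad \bar b_{j+1}=B_j(\bar\xi_j),\qquad \bar p_{j+1}=\Lambda_j(\bar\xi_j)\,\bar p_j+\sqrt{\bar b_{j+1}}\,v_{j+1}.\tag{3.1}$$
By (2.10), $\|\bar p_j\|\le2/(1-\rho)$.

**Lemma 3.1.** *Let $k=t+m$ with $t\ge0$ and $g_k\ne0$. Suppose that $0<\eta_t\le\dots\le\eta_k$, that $\eta_l\le\rho^{t-l}\eta_t$, and that $|v_i^Tv_l|\le\eta_l$ for $t\le l<i\le k$. If $m^2\eta_k$ is below a positive constant depending only on $\rho$, then*
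$$\|p_k\|=O(1),\qquad\|p_k-\bar p_k\|=O(m\rho^m+m^2\eta_k),\qquad |v_t^Tp_k|=O(\rho^m+m^2\eta_t).$$

The delay appears in the last bound, which contains $\eta_t$ in place of $\eta_k$.

*Proof.* The Gram matrix of $v_t,\dots,v_k$ is at least $I/2$. Hence
$$x=\sum_{l=t}^k\nu_lv_l\quad\Longrightarrow\quad\sum_l|\nu_l|\le2m\|x\|.\tag{3.2}$$
In particular, $|v_i^Tx|\le2m\eta_l\|x\|$ if $x\in\operatorname{span}\{v_t,\dots,v_l\}$ and $l<i\le k$.

Let $K=3/(1-\rho)$. Assume inductively that $\|p_j\|\le K$ and that $\|q_i\|\le2(K+2)$ for $t\le i<j$. Then (2.7) gives
$$v_{j+1}^Tq_i=O(m\eta_{i+1})\quad(i<j),\qquad R_jv_{j+1}=v_{j+1}+O(m^2\eta_k).\tag{3.3}$$
Thus $b_j'=1+O(m^2\eta_k)$, $r_j=v_{j+1}+O(m^2\eta_k)$, and $\omega_j=O(m\eta_k)$. From (2.8) we get $\|q_j\|\le2(K+2)$ and
$$\begin{aligned}\log b_{j+1}&=\log B_j(\xi_j)+O(m^2\eta_k),\\
p_{j+1}&=\big(\Lambda_j(\xi_j)+O(m\eta_k)\big)p_j+\Big(\sqrt{B_j(\xi_j)}+O(m\eta_k)\Big)r_j.\end{aligned}\tag{3.4}$$
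So $\|p_{j+1}\|\le\rho K+2+O(m^2\eta_k)\le K$. This closes the induction and proves the first bound.

Next let $d_j=|\log(b_j/\bar b_j)|$, so that $d_t=O(1)$ and $|\log(\xi_j/\bar\xi_j)|\le d_j+O(m^2\eta_k)$. By (2.10), (3.1), and (3.4),
$$d_{j+1}\le\rho d_j+O(m^2\eta_k),\qquad \|p_{j+1}-\bar p_{j+1}\|\le\rho\|p_j-\bar p_j\|+O(d_j+m^2\eta_k).$$
The first inequality gives $d_j=O(\rho^{j-t}+m^2\eta_k)$. Iterating the other from $\|p_t-\bar p_t\|=O(1)$ gives the second bound.

Finally, let $M=\max_{t\le j<k}|v_t^Tr_j|$. For $i\le m$ we have $(\rho+O(m\eta_k))^i\le2\rho^i$. Hence (3.4) and (2.8) give
$$|v_t^Tp_j|,\ |v_t^Tq_j|=O(\rho^{j-t}+M).\tag{3.5}$$
By (2.7), (3.3), and (3.5),
$$\sqrt{b_j'}\,|v_t^Tr_j|\le\eta_t+\sum_{i=t}^{j-1}O(m\eta_{i+1})(\rho^{i-t}+M)=O(m^2\eta_t+m^2\eta_kM).$$
Maximizing over $j$ and absorbing the last term, we find $M=O(m^2\eta_t)$. Now (3.5) for $p_k$ gives the third bound. ∎

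**Proposition 3.2.** *There is a constant $C_0\ge16$, depending only on $\rho$, with the following property. Put*
$$G=C_0\sqrt\kappa\,m^5,\qquad \eta_k=\rho^mG^{k/m}.$$
*If $g_k\ne0$ and $\eta_k\le1/G$, then $\|z_k\|\le\eta_k$.*

*Proof.* We prove by induction that
$$\|z_k\|\le\eta_k\qquad\text{and}\qquad\|Q_kv_k\|\le\frac{\eta_k}{8m}.\tag{3.6}$$
For $k\le m$ both vectors vanish by Proposition 2.2. Let $k>m$ and $t=k-m$, and assume (3.6) for all smaller indices. Then $\|u_l\|\le2$ for $l<k$. By (2.4),
$$|v_i^Tv_l|=|v_i^Tz_l|\le\eta_l\qquad(l<i\le\min\{k,l+m\}).$$
We also have $\rho^m\le\eta_t=\eta_k/G$ and $m^2\eta_k\le1/C_0$. Moreover $G^{1/m}\le1/\rho$, because $G\rho^m\le\eta_k\le1$. For large $C_0$, Lemma 3.1 therefore applies to both iterations $k$ and $k-1$. Write $\zeta=\|Q_kv_k\|$.

*Step 1: reduction to $\zeta$.* For $t\le l<k$,
$$v_l=Q_lv_l+\sum_{j=\max\{0,l-m\}}^{l}(v_j^Tv_l)\,u_j.$$
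Take the inner product with $v_k$. By (2.4), the terms with $j\ge t$ disappear, so
$$|v_k^Tv_l|\le\frac{\eta_k}{8m}+2m\eta_t\le\frac{\eta_k}{4m}.$$
By (2.6), $\|z_k\|\le\zeta+\eta_k/2$. It thus suffices to prove $\zeta\le\eta_k/(8m)$. We also obtain $\|Q_k\|=O(m+\zeta)$.

*Step 2: two consecutive directions.* Let $p$ be the vector $p_k$ of iteration $k$, and let $p'$ be the vector $p_{k-1}$ of iteration $k-1$. By Lemma 2.1 and (2.5),
$$Q_kp=(v_t^Tp)\sqrt{a_t}\,w_{t-1},\qquad Q_kp'=(v_{t-1}^Tp')\sqrt{a_{t-1}}\,w_{t-1}.$$
Lemma 3.1 and (2.3) now give
$$\|Q_kp\|+\|Q_kp'\|=O(\sqrt\kappa\,m^2\eta_t).\tag{3.7}$$
Write $p'=\nu v_{t-1}+p''$ with $p''\in\operatorname{span}\{v_t,\dots,v_{k-1}\}$. By (2.4) and Lemma 3.1,
$$\nu=u_{t-1}^Tp'=v_{t-1}^Tp'+z_{t-1}^Tp'=O(m^2\eta_t).\tag{3.8}$$

*Step 3: cancellation.* Put $\bar\Lambda=\Lambda_{k-1}(\bar\xi_{k-1})$ and
$$x=\sqrt{\bar b_k}\,v_k-p+\bar\Lambda p''\in\operatorname{span}\{v_t,\dots,v_k\}.$$
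By (3.1),
$$x=(\bar p_k-p)-\bar\Lambda(\bar p_{k-1}-p')-\bar\Lambda\nu v_{t-1},$$
so $\|x\|=O(m^2\eta_k)$ by Lemma 3.1 and (3.8). For $t\le l<k$ we have $Q_kv_l=-Q_kz_l$, which has norm $O((m+\zeta)\eta_k)$. Using (3.2),
$$\|Q_kx\|=O\big(m^3\eta_k\,[(m+\zeta)\eta_k+\zeta]\big).\tag{3.9}$$
Now
$$\sqrt{\bar b_k}\,Q_kv_k=Q_kx+Q_kp-\bar\Lambda Q_kp'+\bar\Lambda\nu Q_kv_{t-1}.$$
Insert (3.7)–(3.9), and use $\bar b_k\ge(1-\rho)^2$, $\eta_t=\eta_k/G$, and $\eta_k\le1/G$. The result is
$$\zeta\le O\!\left(\frac{\sqrt\kappa\,m^4}{G}\right)\eta_k+O\!\left(\frac{m^3}{G}\right)\zeta,$$
with constants independent of $C_0$. For large $C_0$ this gives $\zeta\le\eta_k/(8m)$. ∎

## 4. Near-Optimality of Limited-Memory Methods.

We first show that small defects imply an approximate form of (1.1), even when distant gradients are far from orthogonal. Equation (2.2) is a perturbed Lanczos recurrence. Step 2 below is a version of Paige's containment theorem [13]; our proof uses a nearly conserved quantity resembling the integrals of the discrete Neumann system [11]. Step 3 follows Knizhnerman's moment argument [10], as presented in [4].

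We use two classical facts [14]. If a polynomial of degree $k$ is bounded by $1$ on $[-1,1]$, then its derivative is bounded there by $k^2$ (Markov's inequality). Also, the polynomial is bounded on $[-1-x,1+x]$ by $\mathcal T_k(1+x)\le e^{k^2x}$.

**Proposition 4.1.** *Consider $k\ge1$ nonzero exact line search steps, with consecutive steps conjugate, where the spectrum of $A$ lies in $[1/\kappa,1]$ and $\kappa\ge2$. Suppose $\|z_j\|\le\eta$ for $j<k$, with $0<\eta<1$. Put $d=\lceil4\kappa\log(\kappa/\eta)\rceil$ and $N=2k+d$. There are absolute constants $c_1,C_1>0$ such that, if $N^8\eta\le c_1$, then*
$$F_k\le\|P(A)e_0\|_A^2+C_1N^5\eta\,\|P\|_\infty^2F_0\qquad\text{for all }P\in\mathcal P_k.$$

*Proof.* Constants in this proof are absolute. We may assume $g_k\ne0$. Note that $N\ge\max\{k,\kappa\}$, and put $\eta'=2\sqrt\kappa\,\eta\le1$.

*Step 1: an auxiliary continuation.* From $x_k$, continue with exact line searches along
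$$w_j=w_{j-1}+\frac{g_j-(g_j^Tg_{j-1})w_{j-1}}{a_j},\qquad j=k,\dots,\ell.$$
Here $\ell=N$, unless $g_{\ell+1}=0$ occurs earlier. We have $w_j^Tg_j=w_j^Tg_{j-1}=1$. So the normalization agrees with §2.1, and consecutive steps remain conjugate.

For every $j\le\ell$, the gradient $g_{j+1}$ is therefore orthogonal to $w_j$ and $w_{j-1}$. This gives $|v_{j+1}^Tv_j|\le\|z_j\|$. For $j\ge k$ it gives $v_{j+1}^Tv_j=0$, since $g_j\in\operatorname{span}\{w_j,w_{j-1}\}$. The new defects are
$$z_j=-(v_j^Tv_{j-1})\sqrt{a_{j-1}}\,w_{j-1}.$$
Thus $\|z_k\|\le\eta'$ by (2.3), and $z_j=0$ for $j>k$.

For all $j\le\ell$ we now have $\|z_j\|\le\eta'$, $|v_j^Tv_{j+1}|\le\eta'$, and $\alpha_j\le4$. Also $\beta_j\le\sqrt{\alpha_j\alpha_{j+1}}\le4$ for $j<\ell$, and $\beta_\ell\le10$ by (2.2). Since $\Delta_j\ge a_j/4\ge F_j/(4\kappa)$,
$$F_{\ell+1}\le\eta F_k.\tag{4.1}$$
Let $T$ be the symmetric tridiagonal matrix with diagonal $\alpha_0,\dots,\alpha_\ell$ and off-diagonal $-\beta_0,\dots,-\beta_{\ell-1}$.

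*Step 2: the spectrum of $T$.* Let $\delta=1/(4\kappa k^2)$. We show that the spectrum lies in $J=[1/\kappa-2\delta,\,1+2\delta]$.

Take $(\varsigma,\lambda_*)=(1,\,1/\kappa-\delta)$ or $(-1,\,1+\delta)$. Then $M=\varsigma(A-\lambda_*I)^{-1}$ satisfies $I/2\preceq M\preceq I/\delta$. Put
$$\hat\alpha_j=\varsigma(\alpha_j-\lambda_*),\quad\hat\beta_j=-\varsigma\beta_j,\quad h_j=v_j^TMv_j,\quad\pi_j=\hat\beta_jv_j^TMv_{j+1},\quad\pi_{-1}=0.$$
Equation (2.2) reads
$$M^{-1}v_j=\hat\alpha_jv_j+\hat\beta_jv_{j+1}+\hat\beta_{j-1}v_{j-1}+O(\eta').$$
Its inner products with $Mv_j$ and with $M(\hat\beta_jv_{j+1}-\hat\beta_{j-1}v_{j-1})$ give
$$\hat\alpha_jh_j=1-\pi_j-\pi_{j-1}+O(\eta'/\delta),\tag{4.2}$$
$$\beta_j^2h_{j+1}-\beta_{j-1}^2h_{j-1}=-\hat\alpha_j(\pi_j-\pi_{j-1})+O(\eta'/\delta).$$
Define $\Gamma_j=\beta_j^2h_jh_{j+1}-\pi_j^2+\pi_j$ and $\Gamma_{-1}=0$. Since $h_j,\pi_j=O(1/\delta)$, these equations yield
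$$\Gamma_j-\Gamma_{j-1}=h_j(\beta_j^2h_{j+1}-\beta_{j-1}^2h_{j-1})+(\pi_j-\pi_{j-1})(1-\pi_j-\pi_{j-1})=O(\eta'/\delta^2).$$
So $|\Gamma_j|=O(N\eta'/\delta^2)=O(N^8\eta)$, which is at most $1/4$ for small $c_1$. The Cauchy–Schwarz inequality gives $\pi_j\le\Gamma_j\le1/4$, and therefore
$$\beta_j\sqrt{h_jh_{j+1}}\le\tfrac12-\pi_j.$$

Multiply $\varsigma(T-\lambda_*I)$ on both sides by $\operatorname{diag}(\sqrt{h_j})$. By (4.2), the last inequality, and Gershgorin's theorem, the resulting matrix is at least $-O(\eta'/\delta)I$. Since $h_j\ge1/2$, we get $\varsigma(T-\lambda_*I)\succeq-\delta I$ for small $c_1$. The two choices of $\varsigma$ give the two ends of $J$.

*Step 3: moments.* We claim that every polynomial $\psi$ of degree at most $N$ satisfies
$$|v_0^T\psi(A)v_0-\iota_0^T\psi(T)\iota_0|=O(N^3\eta')\max_J|\psi|.\tag{4.3}$$
Let $V=[v_0,\dots,v_\ell]$, and write $V^TV=I+U+U^T$ with $U$ strictly upper triangular. Both pairs $(Y,X)=(A,V)$ and $(T,U)$ satisfy
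$$YX-XT=\beta_\ell\,x\,\iota_\ell^T+E,\qquad\|E\|_F=O(N\eta'),\tag{4.4}$$
for some vector $x$. For the first pair this is (2.2).

For the second, $TU-UT$ is upper triangular, and its diagonal entries are $O(\eta')$ because $|v_j^Tv_{j+1}|\le\eta'$. Above the diagonal it agrees with $TV^TV-V^TVT$. By (2.2) and the symmetry of $V^TAV$, those entries are $O(\eta')$, apart from a multiple of $\beta_\ell$ in the last column. This proves (4.4).

Now use
$$Y^iX-XT^i=\sum_{j<i}Y^{i-1-j}(YX-XT)T^j.$$
The first term of (4.4) contributes nothing to $(\psi(Y)X-X\psi(T))\iota_0$. Indeed, either $\beta_\ell=0$, or $\ell=N$ and $\iota_N^TT^j\iota_0=0$ for $j<N$. In eigenvector bases of $Y$ and $T$, the entries of $E$ are multiplied by divided differences of $\psi$. Markov's inequality then gives
$$\|(\psi(Y)X-X\psi(T))\iota_0\|\le\|E\|_F\max_J|\psi'|=O(N^3\eta')\max_J|\psi|.$$
Up to errors of this size,
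$$v_0^T\psi(A)v_0=\iota_0^T(I+U+U^T)\psi(T)\iota_0\qquad\text{and}\qquad U\psi(T)\iota_0=\psi(T)U\iota_0.$$
Since $U\iota_0=0$, (4.3) follows.

*Step 4: comparison with CG for $T$.* We have $J\subset[1/(2\kappa),1+1/(2\kappa)]$, so $T$ is positive definite. Put $\tilde g_j=\sqrt{a_j}\,\iota_j$ for $j\le\ell$, $\tilde g_{\ell+1}=0$, and $\tilde w_j=\sum_{i\le j}\tilde g_i/a_i$. The definition of $T$ gives
$$T\tilde w_j=(\tilde g_j-\tilde g_{j+1})/\Delta_j.$$
Thus CG for $T$, started with gradient $\tilde g_0$, has gradients $\tilde g_j$ and lowers its squared energy error by $\Delta_j$ at step $j$. Its optimality property (1.1), together with (4.1), gives
$$(1-\eta)F_k\le\sum_{j=k}^{\ell}\Delta_j\le a_0\,\iota_0^TP(T)^2T^{-1}\iota_0.$$

On $J$ we have $|P|\le e^{8k^2\delta}\|P\|_\infty\le3\|P\|_\infty$ and $|1-\lambda|^d\le(\eta/\kappa)^2$. The polynomial
$$\psi(\lambda)=P(\lambda)^2\,\frac{1-(1-\lambda)^d}{\lambda}$$
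has degree at most $N$. On $J$ it is $O(\kappa\|P\|_\infty^2)$, and it differs from $P(\lambda)^2/\lambda$ by $O(\eta\|P\|_\infty^2)$. By (4.3),
$$(1-\eta)F_k\le g_0^TP(A)^2A^{-1}g_0+O(N^5\eta)\|P\|_\infty^2a_0.$$
The first term on the right equals $\|P(A)e_0\|_A^2$, which is at most $\|P\|_\infty^2F_0$. Since $a_0\le F_0$, dividing by $1-\eta$ completes the proof. ∎

**Theorem 4.2.** *For each $\rho\in(0,1)$ there is a constant $c>0$ with the following property. Apply the limited-memory method of §2, with memory $m$, exact line searches, and $|1-\sqrt{\phi_j}|\le\rho$ for all $j$, to a strictly convex quadratic of any dimension. Let the spectrum of $H_0A$ lie in $[\mu,L]$, where $\kappa=L/\mu\ge2$. Then for every starting point, every $k\le cm^2/\log(\kappa m)$, and every $P\in\mathcal P_k$,*
$$\|e_k\|_A\le\|P(H_0A)e_0\|_A+\rho^{m/3}\,\|P\|_\infty\,\|e_0\|_A.$$

*Proof.* Normalize as in §2. The claim is trivial if $g_k=0$, and it follows from Proposition 2.2 if $k\le m+1$.

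Otherwise $m<k\le cm^2/\log(\kappa m)$, so $\log(\kappa m)\le cm$. Because $\kappa m\ge2$, any fixed multiple of a fixed power of $\kappa m$ is at most $\rho^{-m/10}$ once $c$ is small enough. Likewise $\log G=O(\log(\kappa m))$, so for small $c$,
$$G\le G^{k/m}\le e^{O(cm)}\le\rho^{-m/10}.$$
Put $\eta=\rho^{9m/10}$. Then $\eta_k\le\eta\le1/G$, and Proposition 3.2 gives $\|z_j\|\le\eta$ for $j<k$.

Consecutive steps are conjugate by Lemma 2.1. In Proposition 4.1 we have $N=O(\kappa m^2)$. For small $c$, therefore, $N^8\eta\le c_1$ and $C_1N^5\eta\le\rho^{4m/5}\le\rho^{2m/3}$. Apply that proposition and take square roots. ∎

The next corollary gives the counterparts of the two main consequences of (1.1).

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, there is a constant $C$, depending only on $\rho$, such that the following hold whenever $k\ge1$ and $m\ge C\sqrt{k\log(\kappa k)}$.*

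1. *The Chebyshev bound for CG holds up to the factor $1+\rho^{m/3}$:*
$$\frac{\|e_k\|_A}{\|e_0\|_A}\le\frac{1+\rho^{m/3}}{\mathcal T_k\!\left(\frac{\kappa+1}{\kappa-1}\right)}\le4e^{-2k/\sqrt\kappa}.$$
2. *If CG terminates at step $k$ with residual polynomial $P_k$, then $\|e_k\|_A\le\rho^{m/3}\|P_k\|_\infty\|e_0\|_A$.*

*Proof.* The function $m^2/\log(\kappa m)$ increases for $m\ge1$. At $m=C\sqrt{k\log(\kappa k)}$, with $C\ge2$, it is at least $C^2k/(2+\log_2C)$. This exceeds $k/c$ for large $C$, so Theorem 4.2 applies. For part 1, take the Chebyshev polynomial of $[\mu,L]$ normalized at $0$. For part 2, take $P=P_k$. ∎

*Remark.* Relative accuracy $\varepsilon$ is reached at $k=\lceil\frac12\sqrt\kappa\log(4/\varepsilon)\rceil$. For fixed $\varepsilon$, memory of order $\kappa^{1/4}\sqrt{\log\kappa}$ therefore suffices. The same memory serves for every $\varepsilon$ if the method is restarted every $\lceil2\sqrt\kappa\rceil$ steps, since each cycle divides the error by more than $13$. Using exact agreement with CG to obtain these bounds would require memory of order $\sqrt\kappa$.

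### 4.1. Examples of Methods that Satisfy the Bound.

*Example.* Every fixed $\phi\in(0,4)$ is covered, including every proper convex combination of DFP and BFGS. So is any rule that picks $\phi_j$ from a fixed compact subinterval of $(0,4)$ when the pair $(s_j,y_j)$ is stored. The scalings $\gamma_k>0$ are unrestricted.

*Example.* Part 2 of Corollary 4.3 is informative when $\|P_k\|_\infty$ is moderate, which can fail for spectra with outliers. Let $H_0=I$, and let $A$ be the $n\times n$ second difference matrix
$$A=\begin{bmatrix}1&-1&&\\-1&2&\ddots&\\&\ddots&\ddots&-1\\&&-1&2\end{bmatrix}.\tag{4.5}$$
The polynomials defined by
$$P_j(2-2\cos\vartheta)=\frac{\cos((j+\frac12)\vartheta)}{\cos(\vartheta/2)}$$
satisfy $P_0=1$, $P_1=1-\lambda$, and $P_{j+1}=(2-\lambda)P_j-P_{j-1}$. Hence $P_j(A)\iota_0=\iota_j$ for $j<n$, and $P_n(A)=0$.

The zeros of $P_n$ show that we may take $L=4$ and $\kappa=(2n+1)^2$. Also $\|P_n\|_\infty\le2n+1$. With memory of order $\sqrt{n\log n}$, Theorem 4.2 therefore gives approximate $n$-step termination from every starting point:
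$$\|e_n\|_A\le(2n+1)\,\rho^{m/3}\,\|e_0\|_A.\tag{4.6}$$

### 4.2. Examples of Methods that Do Not Satisfy the Bound.

**Proposition 4.4.** *Let $\phi_j=\phi\ge0$ for all $j$. Take (4.5) with $n=m+2$, $H_0=I$, and $g_0=\iota_0$. Then*
$$\frac{\|e_n\|_A^2}{\|e_0\|_A^2}=\frac{\chi^2}{n(1+\chi^2)},\qquad
\chi=\frac{2|1-\phi|^m}{(1+\sqrt\phi)^{m+1}+(1-\sqrt\phi)^{m+1}}\ge\frac{|1-\sqrt\phi|^m}{1+\sqrt\phi}.$$
*Consequently, for fixed $\phi\ge0$, there are constants $\rho\in(0,1)$ and $c>0$ making (1.2) valid for all memories and all quadratics if and only if $0<\phi<4$.*

*Proof.* On this problem CG has $g_j=\iota_j$, $w_j=\iota_0+\dots+\iota_j$, $a_j=\Delta_j=1$, and $F_j=n-j$. The method follows CG through $x_{m+1}$.

Apply (2.11), whose proof does not use the scaling of $A$, with $k=m+1$ and $t=1$. Here $\xi_j=b_j$. So $b_{1+j}=X_j/Y_j$, where
$$X_0=Y_0=1,\qquad X_{j+1}=X_j+\phi Y_j,\qquad Y_{j+1}=X_j+Y_j.$$
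It follows that $X_j\pm\sqrt\phi\,Y_j=(1\pm\sqrt\phi)^{j+1}$. Since
$$\Lambda_j(b_j)=\frac{(1-\phi)\sqrt{b_j/b_{j+1}}}{b_j+1},$$
the product in (2.11) telescopes, and
$$z_{m+1}=-\frac{(1-\phi)^m}{X_m}\,w_0=\pm\chi w_0 .$$

Thus $w_{m+1}$ is the last CG direction plus $\pm\chi w_0$. The CG directions are $A$-orthonormal, so $\Delta_{m+1}=1/(1+\chi^2)$. As $F_{m+1}=1$ and $F_0=n$, the stated formula follows. The lower bound on $\chi$ follows from $X_m\le(1+\sqrt\phi)^{m+1}$.

If $\phi=0$ or $\phi\ge4$, then $\chi\ge1/(1+\sqrt\phi)$. The relative error at step $n$ is then at least a constant times $n^{-1/2}$. For large $m$ we have $n\le cm^2/\log(\kappa m)$, so (1.2) would imply (4.6), a contradiction. For $0<\phi<4$, Theorem 4.2 applies. ∎

*Remark.* For $0<\phi<4$ with $\phi\ne1$, and $\rho=|1-\sqrt\phi|$, the same example shows that $\rho^{m/3}$ in (1.2) cannot be replaced by $\rho^{am}$ with any $a>1$.

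## 5. Conclusions.

Exact agreement with CG singles out BFGS among the limited-memory Broyden methods with a fixed parameter $\phi\ge0$. Near-optimality in the sense of (1.2) holds on the whole interval $0<\phi<4$ and fails for all other $\phi\ge0$. On that interval, $m$ stored pairs secure the CG error bounds, up to an exponentially small term, for order $m^2/\log(\kappa m)$ iterations.

These results are for quadratics, exact line searches, and exact arithmetic. We have not shown that the number of iterations in Theorem 4.2 is the largest possible. In particular, we leave open whether memory polylogarithmic in $\kappa$ already gives the CG iteration count for $0<\phi<4$, $\phi\neq1$.

## References

[1] J. Bourhis, O. Cordelier, J.-P. Dussault, O. Mouhtal, and D. Orban, *Quasi-Newton and Krylov methods for the solution of nonconvex trust-region subproblems*, arXiv:2605.23761, 2026.

[2] J. V. Burke, A. S. Lewis, and M. L. Overton, *The speed of Shor's R-algorithm*, IMA J. Numer. Anal., 28 (2008), pp. 711–720.

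[3] T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, arXiv:2608.21268, 2026.

[4] T. Chen and T. Trogdon, *Stability of the Lanczos algorithm on matrices with regular spectral distributions*, Linear Algebra Appl., 682 (2024); arXiv:2302.14842.

[5] V. L. Druskin and L. A. Knizhnerman, *Error bounds in the simple Lanczos procedure for computing functions of symmetric matrices and eigenvalues*, U.S.S.R. Comput. Math. Math. Phys., 31:7 (1991), pp. 20–30.

[6] D. Ek and A. Forsgren, *Exact linesearch limited-memory quasi-Newton methods for minimizing a quadratic function*, Comput. Optim. Appl., 79 (2021); arXiv:1809.10590.

[7] A. Forsgren and T. Odland, *On exact linesearch quasi-Newton methods for minimizing a quadratic function*, Comput. Optim. Appl., 69 (2018); arXiv:1503.01892.

[8] T. Gibson, D. P. O'Leary, and L. Nazareth, *BFGS with update skipping and varying memory*, Tech. Report CS-TR-3663, University of Maryland, 1996. Published (T. G. Kolda, D. P. O'Leary, and L. Nazareth) in SIAM J. Optim., 8 (1998), pp. 1060–1083.

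[9] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[10] L. A. Knizhnerman, *The simple Lanczos procedure: estimates of the error of the Gauss quadrature formula and their applications*, Comput. Math. Math. Phys., 36 (1996), pp. 1481–1492.

[11] J. Moser and A. P. Veselov, *Discrete versions of some classical integrable systems and factorization of matrix polynomials*, Comm. Math. Phys., 139 (1991), pp. 217–243.

[12] J. Nocedal, *Updating quasi-Newton matrices with limited storage*, Math. Comp., 35 (1980), pp. 773–782.

[13] C. C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl., 34 (1980), pp. 235–258.

[14] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, New York, 1990.
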